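# When Is AIVAT Optimal? A Tight Law for Certified Evaluation Against an Opponent Who Adapts Between Sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified comparison of two game-playing agents is paid for in hands. AV-AIVAT lowers this cost by learning a value function from past hands, subtracting mean-zero corrections, and applying a confidence sequence. We determine how much more this design can cost than the best evaluator that watches the same match. The setting is a finite game with one unknown player, who has perfect recall, whose view of each hand is logged, and who may change strategy every $\ell$ hands. Suppose some evaluator is valid at the 99% level against every such opponent, and reaches precision $\pm\varepsilon$ in $2n$ hands on an arbitrary class of strategies. Then AV-AIVAT, applied to the opponent's view with a suitable learner, reaches that precision on the same class within

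$$O\Big(n+F+\min\{n(\ell-1)D,\ n^3\}^{2/3}\Big)$$

hands. Here $D$ is the description length of the opponent's actions in one hand, and $F$ is the cost of the confidence sequence's known width floor. There is no other dependence on the game, and a family of games attains the last term. Apart from its floor, AV-AIVAT is therefore optimal up to a constant whenever $(\ell-1)D=O(\sqrt n)$, and this threshold is sharp. Against a fixed opponent with bounded $D$, the worst-case cost is of order $n^{4/3}$. The learner need not be computationally efficient.

## 1 Introduction

Matches between strong agents are expensive, and most of what they record is luck. The Action-Informed Value Assessment Tool (AIVAT) removes luck with corrections computed from a value function [2]. Li, Chen and Huang [1] combine it with confidence sequences (CSs) and let the value function learn from earlier hands. Their protocol, AV-AIVAT, certifies the result at a data-dependent stopping time.

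Their efficiency theorem compares AV-AIVAT with itself, run with an oracle value function. It is asymptotic and assumes that the value learner has sublinear variance regret. In a large game, a match ends long before most information sets have been visited. The theorem then leaves open whether another kind of evaluator could finish much sooner.

The answer depends on how often the opponent may adapt. A frozen program never does, while an agent with memory may do so after every hand. Matches with breaks for analysis or retraining lie in between. We model all of these by sessions of $\ell$ hands and ask three questions. Must a fast evaluator be able to learn a value function? When is AV-AIVAT optimal? How much can it lose otherwise?

Throughout, one player is unknown and has perfect recall, the evaluator sees that player's view of each hand, and it does not control the deal. Competing evaluators must be valid at the 99% level against all opponents. They need to be fast only on a class $\mathcal Y$, which may be arbitrary.

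**First, fast certification implies that a value function can be learned.** If any evaluator reaches precision $\pm\varepsilon$ on $\mathcal Y$ in $2n$ hands, then AIVAT's variance on $\mathcal Y$ can be driven down at an explicit rate (Theorem 1). No visitation, smoothness or regret assumption is needed.

**Second, modest adaptivity already makes AV-AIVAT optimal.** Let $D$ be the description length of the opponent's actions in one hand. If $(\ell-1)D\le\sqrt n$, then AV-AIVAT with a suitable learner needs $O(n)$ hands in addition to its width floor (Theorem 2). Nonlinear statistics, biased estimators and rescoring of old hands then gain at most a constant factor beyond that floor.

**Third, longer sessions allow certification without learning.** An evaluator can check hands within a session for consistency with each other. In suitable games this certifies the payoff while the value function is still almost entirely unknown, and the saving matches Theorem 2 (Theorem 3). Against a fixed opponent who outputs two bits per hand, order $\varepsilon^{-3/2}$ hands can suffice where every exact version of AV-AIVAT needs order $\varepsilon^{-2}$.

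**Contributions.**

- We give a finite-sample reduction from certified evaluation to value learning, for game trees of any size.
- We determine the worst-case overhead of AV-AIVAT beyond its width floor, up to an absolute constant, jointly in $n$, $\ell$ and $D$.
- We locate the session length at which constant-factor optimality ends.

## 2 Related Work

**Variance reduction in games.** Zinkevich et al. [3] study optimality among unbiased per-hand estimators. Later work adds imaginary observations [4], learned value functions [5], and corrections for known players [2]. Kim and Sandholm [6] show the dangers of choosing the value function after seeing the data. Our comparison class includes every valid function of the whole match.

**Efficiency bounds.** Cramér–Rao bounds and asymptotically efficient estimators are known for tabular policy evaluation [7, 8]. They do not describe matches too short to learn the model. Requiring coverage on a large model and short intervals on a subclass follows the theory of adaptive confidence intervals [9].

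**Completeness of betting.** We use the empirical-Bernstein CS of [10, 11]. Ramdas et al. [12] explain why test supermartingales remain valid under adaptive switching among null laws, and show that this can destroy their power. The closest result to ours is due to Clerico [13]. For a bounded scalar, betting is complete under a constant conditional mean but not under an i.i.d. hypothesis. We give a quantitative counterpart for games, where the value function must also be learned, and cover the session lengths between these two cases.

**Adaptive and oblivious adversaries.** Blanc and Valiant [14] prove a polynomial equivalence between adversaries who corrupt a distribution and adversaries who corrupt a realized sample. Canonne et al. [15] obtain a separation with exponent $4/3$ for robust Gaussian mean testing. Their adaptive adversaries see the entire sample. Ours sees only past sessions and must obey the rules of the game.

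**Techniques.** Conditioning on a random number of observations is the correlation-rounding idea of [16]. Collision tests [17] and estimation with fewer samples than learning requires [18] are precedents for our lower-bound game. The new steps are the construction of legal switches in a game tree and the proof that they can be hidden (Lemmas 1–3).

## 3 Preliminaries

### 3.1 Sequential agent evaluation

Fix chance and the evaluated agent's strategy, both known. The opponent's *view* of a hand is its sequence of information sets and actions. By perfect recall, views form a finite tree with leaf set $\mathcal Z$. At an *opponent node* $h$, the opponent chooses from $\mathcal A(h)$. At a *known node*, the next information set, or the end of the hand, is drawn from a known kernel $p_h$.

The probability of a full history is a known factor times a product of opponent action probabilities, and that product depends only on the view. The conditional law of the history given the view is therefore known. An evaluator can simulate histories from views, so we lose nothing by working on the tree. Let $u(z)\in[-B,B]$ be the expected payoff given $z$.

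Write $P[f]=\sum_zP(z)f(z)$. Let $P(h)$ be the mass below $h$, and write $h\prec z$ when $h$ is a strict ancestor of $z$. Opponent strategies correspond to the convex set

$$\mathcal P=\{\text{probability vectors }P:\ P(ha)=p_h(a)P(h)\text{ at all known nodes}\}.$$

The value of $P$ is $\mu(P)=P[u]$. Let $K\ge1$ bound the number of opponent nodes on a path. For $0<\varepsilon\le B$, put

$$D=\max\Big\{1,\ \max_z\sum_{\text{opponent }h\prec z}\log|\mathcal A(h)|\Big\},\qquad b=(2K+1)B,\qquad F=b/\varepsilon.$$

Let $\ell$ divide $n$. A match has $n$ warm-up hands followed by $n$ scored hands, divided into sessions of length $\ell$. Before each session, the opponent chooses $P\in\mathcal P$ using past hands and private randomness. The hands of that session are i.i.d. from $P$. The target $\bar\mu$ is the average of $\mu(P)$ over the scored sessions.

**Definition 1.** For $\mathcal Y\subseteq\mathcal P$, an *$(n,\ell)$-evaluator for $(\mathcal Y,\varepsilon)$* is a randomized map from the match to an interval with two properties.

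1. Against every opponent as above, it contains $\bar\mu$ with probability at least $0.99$.
2. If the opponent plays one $P\in\mathcal Y$ throughout, its length is at most $2\varepsilon$ with probability at least $0.99$.

Any $n$-hand procedure with these guarantees against fixed opponents is an $(n,n)$-evaluator that ignores its warm-up. This includes sequential procedures cut off at hand $n$.

### 3.2 AIVAT corrections

A function $v$ on nodes gives the corrected payoff

$$Y(z)=u(z)+\sum_{\text{known }h\prec z}\Big(\sum_{a'}p_h(a')v(ha')-v(ha)\Big),$$

where $a$ is the move taken at $h$. For every $P\in\mathcal P$ we have $P[Y]=\mu(P)$. Call $Y$ *admissible* if $|Y|\le b$.

This is the correction of [1], applied to the tree of views. Passing to views averages over what the opponent cannot see, as in the imaginary observations of [2, 4]. Our upper bounds use this averaging.

For $Q\in\mathcal P$, let $v_Q$ be the continuation value under $Q$, with uniform play at unreached opponent nodes. Its corrected payoff telescopes to

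$$Y_Q=\mu(Q)+M_Q,\qquad M_Q(z)=\sum_{\text{opponent }h\prec z}\big(v_Q(ha)-v_Q(h)\big).$$

Thus $Y_Q$ is admissible, by the same calculation that gives the Leduc bound in [1]. The partial sums $M_Q(h)$ form a martingale under $Q$ that does not move at known nodes. Put $V(Q)=Q[M_Q^2]$. Whenever $(1+\eta M_Q)Q$ is nonnegative, it belongs to $\mathcal P$. Evaluating it with $Y_Q$ gives

$$\mu\big((1+\eta M_Q)Q\big)=\mu(Q)+\eta V(Q),\qquad\text{so}\qquad Q[M_Qu]=V(Q).\tag{1}$$

### 3.3 The exact confidence sequence

Take predictable bets $\lambda_i\in[0,1/2]$ and put $\hat Y_{i-1}=i^{-1}\sum_{j<i}Y_j$. The empirical-Bernstein CS (EB-CS) is centered at the bet-weighted mean of the $Y_i$ and has half-width

$$w_t=\frac{2b\log(2/\alpha)+\frac1{2b}\sum_{i\le t}(Y_i-\hat Y_{i-1})^2\big(-\log(1-\lambda_i)-\lambda_i\big)}{\sum_{i\le t}\lambda_i}.\tag{2}$$

For any adapted stream in $[-b,b]$, it covers the bet-weighted average of the conditional means at all times, with probability at least $1-\alpha$. This is Ville's inequality applied to the empirical-Bernstein supermartingales of [10, 11]. We set $\alpha=0.01$.

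By *AV-AIVAT* we mean this CS with predictably chosen admissible corrections, possibly started after some training hands. Let $N_{\rm AV}(\mathcal Y,\varepsilon)$ be the least total number of hands within which some such procedure reaches $w_t\le\varepsilon$, with probability at least $0.99$ for every $P\in\mathcal Y$. The width floor [1, Lemma 1] gives $N_{\rm AV}\ge4F\log200$.

## 4 The Protocol

The following instance of AV-AIVAT attains our bounds.

> **Algorithm 1.** Input: a base learner that maps hands to admissible corrected payoffs.
>
> 1. Run the base learner on 200 disjoint blocks of hands.
> 2. Estimate the variance of each candidate on fresh hands, and keep the candidate with the smallest estimate.
> 3. Freeze that candidate and run the EB-CS with a constant bet on further hands.

Given a prior on $\mathcal Y$, the base learner is explicit. It runs the competing evaluator once to locate $\mu(P)$ within $\varepsilon$, and restricts the posterior to that window. It then observes more hands and returns $Y_Q$, where $Q$ is the posterior mean strategy. A minimax argument removes the prior.

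Validity does not depend on the learner or on $\mathcal Y$. Step 3 covers the average value of its hands even if the opponent adapts after every hand.

## 5 Theory

The letters $C$ and $c$ denote positive absolute constants. Full proofs are in Appendices A–D.

### 5.1 Certification Implies Value Learning

Define

$$\mathsf s(m)=n+F+n^2\min\Big\{1,\frac{(\ell-1)D}{m}\Big\}^2.$$

**Proposition 1 (Posterior variance).** Suppose an $(n,\ell)$-evaluator for $(\mathcal Y,\varepsilon)$ exists. For some $\theta$, let $P$ have a finitely supported prior on $\{P\in\mathcal Y:|\mu(P)-\theta|\le\varepsilon\}$. Let $Q_m$ be its posterior mean after $m\ge200(n+F)$ hands. Then

$$\mathbb P\big(V(Q_m)\le C\,\mathsf s(m)\,\varepsilon^2\big)\ge0.1.$$

**Proof mechanism.** If $V(Q_m)$ were usually large, an opponent could change its value by occasionally switching strategy in the middle of a hand. A switched hand can be exposed by the other hands of its session. We bound this risk by the information those hands carry about a fresh hand. After a random number of privately simulated hands, that information is of order $(\ell-1)D/m$. Later sessions add no further risk, because the opponent redraws its strategy to agree with everything it has shown. It thereby moves $\bar\mu$ while leaving the law of the match almost unchanged, which contradicts validity.

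**Theorem 1 (Learning curve).** Suppose an $(n,\ell)$-evaluator for $(\mathcal Y,\varepsilon)$ exists. For every $m\ge C(n+F)$, there is a randomized learner mapping $m$ hands to an admissible $Y$ such that, for every $P\in\mathcal Y$,

$$\mathbb P_P\big(\operatorname{Var}_PY\le C\,\mathsf s(m)\,\varepsilon^2\big)\ge0.995.$$

### 5.2 When Is AV-AIVAT Optimal?

Balancing training against evaluation gives the main bound.

**Theorem 2 (Cost of AV-AIVAT).** If an $(n,\ell)$-evaluator for $(\mathcal Y,\varepsilon)$ exists, then

$$N_{\rm AV}(\mathcal Y,\varepsilon)\le C\Big(n+F+\min\{n(\ell-1)D,\ n^3\}^{2/3}\Big).$$

There are three regimes.

| Regime | Bound, in addition to $O(F)$ |
|---|---|
| $(\ell-1)D\le\sqrt n$ | $O(n)$ |
| $\sqrt n\le(\ell-1)D\le n^2$ | $O\big((n(\ell-1)D)^{2/3}\big)$ |
| $(\ell-1)D\ge n^2$ | $O(n^2)$ |

Hand-by-hand adaptation, $\ell=1$, falls in the first regime for every $D$. For fixed opponents, $\ell=n$, the bound is $O\big(F+n^{4/3}\min\{D,n\}^{2/3}\big)$.

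### 5.3 A Matching Lower Bound

**Theorem 3 (Certification without learning).** Let $n\ge C$, let $\ell\ge2$ divide $n$, and let $d\ge1$ be an integer. There are a game with $B=K=1$ and $D\le2d$, a class $\mathcal Y$, and a precision $\varepsilon$ with $F\le n$, such that an $(n,\ell)$-evaluator exists and

$$N_{\rm AV}(\mathcal Y,\varepsilon)\ge c\min\{n\ell d,\ n^3\}^{2/3}.$$

The lower bound applies to every procedure that meets the same precision requirement and has 99% coverage against all hand-by-hand adaptive opponents with a constant conditional mean.

**Proof mechanism.** The opponent holds a secret for each of many situations. The payoff is a bit of that secret times a random sign, so an opponent who ignores the sign has value zero. A value function helps only after a constant fraction of the secrets is known. Checking that the opponent ignores the sign takes only a few repeated situations. Asking for $d$ random parities of other secrets in each hand makes such checks $d$ times more frequent.

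## 6 Discussion

The validity theorem of [1] assumes only a constant conditional mean. It therefore protects against adaptation even when the opponent is known to be frozen. Theorems 2 and 3 give the worst-case price of this protection.

When sessions are short, more than constant-factor savings must come from the value learner, the width floor, or the design of the match. When sessions are long, consistency checks across hands are a further source of savings.

Theorem 1 also serves as a lower-bound tool. To show that no valid evaluator is fast on a class, it suffices to show that a low-variance correction is hard to learn there.

## 7 Conclusion

With one unknown player whose view is logged, every fast certificate yields a value learner. Apart from its width floor, AV-AIVAT with that learner is optimal up to a constant when $(\ell-1)D=O(\sqrt n)$. Beyond this threshold, its worst-case cost grows as $(n\ell D)^{2/3}$ until it reaches $n^2$.

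## Appendix A: Four Lemmas

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is jointly convex, is subadditive over products, and does not increase under processing. It satisfies $\mathrm{TV}^2\le H^2\le\chi^2$.

We also use the dual Doob inequality. For finitely many bounded $\xi_i\ge0$ and a filtration $(\mathcal H_i)$,

$$\Big\|\sum_i\mathbb E[\xi_i\mid\mathcal H_i]\Big\|_2\le2\Big\|\sum_i\xi_i\Big\|_2.\tag{3}$$

Indeed, if $A_i$ are the partial sums on the left and $A$ is their total, then $\mathbb EA^2\le2\mathbb E\sum_i\xi_iA_i\le2\|A\|_2\|\sum_i\xi_i\|_2$.

### A.1 Variance provides legal switches

A *continuation from $h$* is a probability vector on the leaves below $h$ that obeys the known kernels below $h$. Continuations from $h$ form a convex set. From here on, sums over $h$ range over opponent nodes.

**Lemma 1.** For $Q\in\mathcal P$, there are numbers $\beta(h)\in[0,2B]$ and continuations $R_h^\pm$ with $R_h^+[u]\ge R_h^-[u]$ such that:

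1. $\sum_hQ(h)\beta(h)\big(R_h^+[u]-R_h^-[u]\big)\ge2V(Q)$.
2. $\sum_hQ(h)\beta(h)R_h^\pm=g^\pm Q$, where $0\le g^\pm\le2b$ and $Q[(g^\pm)^2]\le16V(Q)$.
3. The function $\kappa(z)=\sum_{h\prec z}\beta(h)$ satisfies $Q[\kappa^2]\le16V(Q)$.

*Proof.* Write $M=M_Q$, and let $M^*(h)$ be the maximum of $|M|$ on the path to $h$, including $h$. Let $\beta(h)$ be the expected increase of $M^*$ at $h$ under $Q$. Then $\beta(h)\in[0,2B]$ and $M^*\le b$. Doob's inequality gives $Q[(M^*)^2]\le4V(Q)$, and (3) gives part 3.

Consider the nonnegative node functions $\Phi^\pm(h)=Q(h)\big(M^*(h)\pm M(h)\big)$. They vanish at the root and split according to $p_h$ at known nodes. At an opponent node,

$$\sum_a\Phi^\pm(ha)=\Phi^\pm(h)+Q(h)\beta(h).$$

Let $R_h^\pm$ be the continuation that, at each opponent node $h'$, plays $a$ with probability proportional to $\Phi^\pm(h'a)$. It plays arbitrarily if these all vanish. Induction down the tree gives

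$$\Phi^\pm(h')=\sum_{h\prec h'}Q(h)\beta(h)R_h^\pm(h').$$

At the leaves, this reads $\sum_hQ(h)\beta(h)R_h^\pm=(M^*\pm M)Q$. By (1), part 1 holds with equality.

Finally, exchange $R_h^+$ and $R_h^-$ wherever $R_h^+[u]<R_h^-[u]$. This preserves part 1 and keeps $g^++g^-=2M^*$ on the support of $Q$, which proves part 2. ∎

### A.2 Hiding inserted hands

For a measure $\rho$ on $\mathcal Z$ of mass at most 2, let $\rho^\circ$ give mass $\rho(z)/2$ to each $z$ and the remaining mass to a blank symbol.

**Lemma 2.** Let $P$ be a random probability vector with finitely many values and mean $Q$. Let $Q'$ be its posterior mean after $N-1$ draws. Let $J\ge0$ be a matrix on $\mathcal Z\times\mathcal Z$ with row sums $\kappa Q$ and column sums $gQ$, where $\kappa,g\le1/2$. Put

$$I_P=\sum_z\frac{P(z)}{Q(z)}J(z,\cdot),\qquad \tilde P=(1-g)P+I_P.$$

Then

$$H^2\Big(\mathbb E(P^\circ)^{\otimes N},\ \mathbb E(\tilde P^\circ)^{\otimes N}\Big)\le2N\,\mathbb E\sum_z(\kappa+g)(z)\Big(\sqrt{Q'(z)}-\sqrt{Q(z)}\Big)^2.$$

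*Proof.* Restrict to the support of $Q$. Attach an independent fair bit to each draw, and let $\bar Q$ be the product of $Q$ with a fair bit. Define a Markov kernel $\mathsf T$ as follows:

- It moves $(z,0)$ to $(z',1)$ with probability $J(z,z')/Q(z)$.
- It moves $(z',1)$ to $(z,0)$ with probability $J(z,z')/Q(z')$.
- Otherwise it stays put.

The kernel is reversible for $\bar Q$ and stays put with probability at least $1/2$. Its spectrum therefore lies in $[0,1]$.

Replace every draw whose bit is 0 by a blank. For a draw from $P$, this yields $P^\circ$ before $\mathsf T$ is applied and $\tilde P^\circ$ afterwards. It thus suffices to bound the effect of $\mathsf T^{\otimes N}$.

Let $f$ be the density of the $N$ marked draws relative to $\bar Q^{\otimes N}$. After the move, the density is $\mathsf T^{\otimes N}f$. Jensen's inequality gives $\sqrt{\mathsf T^{\otimes N}f}\ge\mathsf T^{\otimes N}\sqrt f$. The coordinate operators $\mathsf T_i$ commute and have spectrum in $[0,1]$, so

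$$\tfrac12H^2\le\big\langle\sqrt f,(1-\mathsf T^{\otimes N})\sqrt f\big\rangle\le\sum_{i=1}^N\big\langle\sqrt f,(1-\mathsf T_i)\sqrt f\big\rangle.$$

The $N$ terms are equal. Also, $f$ is the density of the first $N-1$ draws times $Q'(z_N)/Q(z_N)$. With $\phi=\sqrt{Q'/Q}$, each term is therefore

$$\tfrac12\mathbb E\sum_{z,z'}J(z,z')\big(\phi(z)-\phi(z')\big)^2\le\mathbb E\sum_{z,z'}J(z,z')\big((\phi(z)-1)^2+(\phi(z')-1)^2\big).$$

Substituting the row and column sums finishes the proof. ∎

### A.3 A weighted information bound

Let $P\in\mathcal P$ have a finitely supported prior, and let $Z,Z_1,Z_2,\dots$ be conditionally i.i.d. from $P$. Put

$$\mathcal F_t=\sigma(Z_{1:t}),\qquad\mathcal G_t=\sigma(Z,Z_{1:t}),\qquad Q_t=\mathbb E[P\mid\mathcal F_t].$$

For an $\mathcal F_m$-measurable function $f$ on leaves and $t\le m$, define

$$f_t(z)=\frac{\mathbb E[Q_m(z)f(z)\mid\mathcal F_t]}{Q_t(z)},\tag{4}$$

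with $0/0=0$. Since $Z$ has conditional law $Q_m$ given $\mathcal F_m$, we have $f_t(Z)=\mathbb E[f(Z)\mid\mathcal G_t]$.

**Lemma 3.** For such $f\ge0$ and every integer $\nu\ge0$,

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\sum_zf_t(z)\Big(\sqrt{Q_{t+\nu}(z)}-\sqrt{Q_t(z)}\Big)^2\le\|f(Z)\|_2\min\Big\{2,\frac{6\nu D}m\Big\}.$$

*Proof.* The case $\nu=0$ is trivial. Otherwise, for $Q_t(z)>0$, put $x=Q_{t+\nu}(z)/Q_t(z)$ and $\iota_t(z)=\mathbb E[(\sqrt x-1)^2\mid\mathcal F_t]$. Since $\mathbb E[x\mid\mathcal F_t]=1$, we have $\iota_t\le2$. The $t$-th summand is $\mathbb E[f(Z)\iota_t(Z)]$. By Cauchy–Schwarz, it suffices to show $\|\sum_{t<m}\iota_t(Z)\|_2\le6\nu D$.

Let $p(z)$ be the product of the known probabilities on the path to $z$. Then $Q_t(z)\le p(z)$. Considering the uniformly random opponent shows that $\sum_zp(z)\le e^D$.

Put $\mathcal L_t=\log(p(Z)/Q_t(Z))\ge0$ and $\mathcal L^*=\sup_t\mathcal L_t$. For each $z$, stop at the first $t$ with $Q_t(z)<p(z)e^{-y}$. The probability that this time is finite and $Z=z$ is at most $p(z)e^{-y}$. Hence $\mathbb P(\mathcal L^*>y)\le e^{D-y}$, and $\|\mathcal L^*\|_2\le D+\sqrt2\le3D$.

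On $\{Z=z\}$ we have $\mathbb E[\mathcal L_t-\mathcal L_{t+\nu}\mid\mathcal G_t]=\mathbb E[x\log x\mid\mathcal F_t]$. This is at least $\iota_t(z)$, because $x\log x-x+1\ge(\sqrt x-1)^2$.

Let $A$ be the sum of $\iota_t(Z)$ over those $t<m$ in one residue class modulo $\nu$. By telescoping, its tail from $t$ has $\mathcal G_t$-conditional mean at most $\mathcal L_t$. Therefore

$$\mathbb EA^2\le2\mathbb E\sum_t\iota_t(Z)\mathcal L_t\le2\|A\|_2\|\mathcal L^*\|_2.$$

So $\|A\|_2\le6D$. Sum over the $\nu$ classes. ∎

### A.4 Combining sessions

**Lemma 4.** Let $\mathbb W,\mathbb W'$ be laws of a finite sequence. Suppose their conditional laws at step $j$ have squared Hellinger distance at most $\delta_j$, a function of the past. Then

$$\mathrm{TV}(\mathbb W,\mathbb W')\le3\Big(\mathbb E_{\mathbb W}\sum_j\delta_j\Big)^{1/3}.$$

*Proof.* Fix $\gamma\in(0,1]$. Let $\mathbb W''$ use the kernel of $\mathbb W'$ at step $j$ if $\sum_{i\le j}\delta_i\le\gamma$, and the kernel of $\mathbb W$ otherwise.

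With remaining budget $R$, the Hellinger affinity $1-H^2/2$ of the continuations under $\mathbb W$ and $\mathbb W''$ is at least $1-R/2$. This follows by backward induction from $(1-\delta/2)(1-(R-\delta)/2)\ge1-R/2$. Thus $\mathrm{TV}(\mathbb W,\mathbb W'')\le\sqrt\gamma$.

The laws $\mathbb W'$ and $\mathbb W''$ agree on $\{\sum_j\delta_j\le\gamma\}$. Hence

$$\mathrm{TV}(\mathbb W,\mathbb W')\le2\sqrt\gamma+\mathbb W\Big(\sum_j\delta_j>\gamma\Big).$$

Apply Markov's inequality with $\gamma=(\mathbb E_{\mathbb W}\sum_j\delta_j)^{2/3}$. If this number exceeds 1, the claim is trivial. If it is zero, let $\gamma\downarrow0$. ∎

## Appendix B: Proof of Proposition 1

Use the notation of A.3. Fix $L=1000$ and $\Lambda=40L$. Let $s=C_0\mathsf s(m)$, where $C_0\ge2\Lambda$ is an absolute constant chosen in B.4. Let

$$E=\{V(Q_m)>s\varepsilon^2\},\qquad\omega=\mathbb P(E).$$

Suppose for a contradiction that $\omega>0.9$.

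### B.1 Two perturbed strategies

On $E$, apply Lemma 1 to $Q_m$. Multiply $\beta,\kappa,g^\pm$ by the factor that makes the sum in part 1 equal to $\Lambda\varepsilon$. This factor is at most $\Lambda\varepsilon/(2V(Q_m))$. Off $E$, set $\beta=\kappa=g^\pm=0$ and choose the continuations arbitrarily. Then

$$\beta(h)\le\frac1{2K},\qquad\kappa,g^\pm\le\frac12,\qquad\|\kappa(Z)\|_2,\ \|g^\pm(Z)\|_2\le\frac{2\Lambda}{\sqrt s}.\tag{5}$$

Define

$$\psi(z)=\frac1{\Lambda\varepsilon}\sum_{h\prec z}\beta(h)\big(R_h^+[u]-R_h^-[u]\big).$$

Then $Q_m[\psi]=\mathbf 1_E$ and $0\le\psi\le F^2/s\le m/100$.

For $t<m$, put

$$J_t^\pm(z,z')=\mathbb E\Big[Q_m(z)\sum_{h\prec z}\beta(h)R_h^\pm(z')\ \Big|\ \mathcal F_t\Big].$$

In the notation (4), its row sums are $\kappa_tQ_t$ and its column sums are $g_t^\pm Q_t$. Let $\beta_t(h,\cdot)$ be the result of applying (4) to $z\mapsto\beta(h)\mathbf 1\{h\prec z\}$. Thus $\sum_h\beta_t(h,z)=\kappa_t(z)$.

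Fix the first $t$ hands and a strategy $P$ in the support of the posterior. Let $I_P^\pm$ be the measure of Lemma 2, formed from $J_t^\pm$ and $Q_t$. By convexity, there are continuations $\bar R_h^\pm$ with

$$I_P^\pm=\sum_ha(h)\bar R_h^\pm,\qquad a(h)=\sum_{z\succ h}P(z)\beta_t(h,z).$$

The masses $a(h)$ are the same for both signs. Put $k(z)=\sum_{h\prec z}a(h)/P(h)$, omitting nodes with $P(h)=0$, and define

$$P_t^\pm=(1-k)P+I_P^\pm=P+\sum_ha(h)\big(\bar R_h^\pm-P(\cdot\mid h)\big).$$

By (5), $k\le1/2$, so $P_t^\pm\ge P/2$. Each difference in the last sum has mass zero and satisfies the linear constraints at all known nodes. Hence $P_t^\pm\in\mathcal P$.

The removed part $kP$ is common to both signs. Therefore

$$\mu(P_t^+)-\mu(P_t^-)=\Lambda\varepsilon G_t,\qquad G_t:=P[\psi_t]\ge0.\tag{6}$$

Finally, $a(h)/P(h)$ is the conditional mean of $\beta_t(h,\cdot)$ under $P$, given that $h$ is reached. Applying (3) along the tree gives

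$$P[k^2]\le4P[\kappa_t^2].\tag{7}$$

### B.2 The gap is often large

We have $\mathbb EG_t=\omega$ for every $t$. We claim that

$$\frac1m\sum_{t<m}\mathbb EG_t^2\le4.02\,\omega.\tag{8}$$

Let $\zeta=\psi_t(Z_{t+1})\mathbf 1\{\psi_t(Z_{t+1})\le\psi_t(Z)\}$ and $x_t=\mathbb E[\psi_t(Z)\zeta]$. By symmetry between $Z$ and $Z_{t+1}$,

$$\mathbb EG_t^2=\mathbb E[\psi_t(Z)\psi_t(Z_{t+1})]\le2x_t.$$

Also, $\mathbb E\zeta^2\le x_t$. Since $Q_{t+1}[\psi_{t+1}]=\mathbb P(E\mid\mathcal F_{t+1})\le1$,

$$\mathbb E[\psi_{t+1}(Z)\zeta]\le\mathbb E\big[Q_{t+1}[\psi_{t+1}]\,\psi_t(Z_{t+1})\big]\le\omega.$$

Put $d_t=\psi_t(Z)-\psi_{t+1}(Z)$. Then

$$x_t\le\omega+\mathbb E[d_t\zeta]\le\omega+\tfrac12\mathbb Ed_t^2+\tfrac12x_t,$$

so $x_t\le2\omega+\mathbb Ed_t^2$. The $d_t$ are martingale differences, and hence $\sum_t\mathbb Ed_t^2\le\mathbb E\psi(Z)^2\le m\omega/100$. This proves (8).

### B.3 One perturbed session is hard to detect

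Fix a sign and define

$$\delta_t=H^2\Big(\mathbb E[P^{\otimes\ell}\mid\mathcal F_t],\ \mathbb E[(P_t^\pm)^{\otimes\ell}\mid\mathcal F_t]\Big).$$

Take $N=2\ell-1$. In $N$ draws from $P^\circ$ or $(P_t^\pm)^\circ$, the pattern of blanks is uniform and independent of the leaves. With probability $1/2$, at least $\ell$ draws are leaves. Squared Hellinger distance averages over this common pattern, so $\delta_t$ is at most twice the squared distance between the two $N$-draw mixtures.

Compare both mixtures with the one generated by $\tilde P=(1-g_t^\pm)P+I_P^\pm$.

For the unperturbed mixture, use Lemma 2 conditionally on $\mathcal F_t$, and then Lemma 3 with $\nu=2(\ell-1)$ and $f=\kappa+g^\pm$. The expected squared distance, averaged over $t<m$, is at most

$$2N\cdot\frac{4\Lambda}{\sqrt s}\cdot12\min\Big\{1,\frac{(\ell-1)D}m\Big\}.$$

For the perturbed mixture, note that $\tilde P-P_t^\pm=(k-g_t^\pm)P$ and $P_t^\pm\ge P/2$. Including the blank symbol,

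$$\chi^2\big(\tilde P^\circ\,\|\,(P_t^\pm)^\circ\big)\le\tfrac32P\big[(k-g_t^\pm)^2\big].$$

By (5) and (7), this has expectation at most $30\Lambda^2/s$. The expected squared distance for $N$ draws is thus at most $30N\Lambda^2/s$. The triangle inequality now gives

$$\frac1m\sum_{t<m}\mathbb E\delta_t\le C\ell\left(\frac{\Lambda^2}s+\frac\Lambda{\sqrt s}\min\Big\{1,\frac{(\ell-1)D}m\Big\}\right).\tag{9}$$

### B.4 Two opponents, one of which breaks validity

Let $r=n/\ell$. Choose $t_0$ uniformly from $\{n,\dots,m-n\}$, and put $t_j=t_0+j\ell$ for $0\le j<r$. Each $t_j$ is less than $m$ and takes any given value with probability at most $1.02/m$.

**The reference opponent.** This opponent draws $P$ from the prior, privately simulates $t_0-n$ hands, and plays $P$ in the warm-up. Before each scored session, it redraws $P$ from the posterior given all simulated and real hands. Call $t_0$ together with all these hands the *record*.

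Redrawing from the posterior does not change the law of the record. That law is the one obtained by playing a single draw from the prior throughout. By Definition 1, the evaluator's interval therefore lies in $[\theta-3\varepsilon,\theta+3\varepsilon]$ with probability at least $0.98$.

Let $q_j$ be the posterior probability at time $t_j$ that $G_{t_j}>0.1$. By (8), $\mathbb EG_{t_j}^2\le5\omega$. The Paley–Zygmund inequality gives, under the reference law,

$$\mathbb Eq_j\ge\frac{(\omega-0.1)^2}{5\omega}>0.14.\tag{10}$$

**The perturbing opponents.** Put

$$\Delta_j^\pm=\frac{\mu(P_{t_j}^\pm)-\mu(P)}{4r\varepsilon},\qquad\varphi(x)=\begin{cases}x,&|x|\le2,\\L+2,&|x|>2.\end{cases}$$

Let $a_j^\pm$ be the positive part of the posterior mean of $\varphi(\pm\Delta_j^\pm)$ at time $t_j$. For $x\ge y$, we have $\varphi(x)+\varphi(-y)\ge\min\{x-y,L\}$. With (6), this gives

$$a_j^++a_j^-\ge Lq_j/r.\tag{11}$$

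Opponent $\pm$ acts like the reference opponent but keeps a running total $\Sigma$, initially zero. If $|\Sigma|\le1$ and $a_j^\pm>0$, it plays $P_{t_j}^\pm$ in session $j$ in place of the freshly drawn $P$, and adds $\Delta_j^\pm$ to $\Sigma$. It computes posteriors as if no session had been perturbed. On records of zero reference probability, it draws from the prior and we set $a_j^\pm=\delta_{t_j}=0$. Both opponents are allowed by Definition 1.

Given the record so far, the next session's law is a mixture of the two laws compared in B.3. By convexity, its squared distance from the reference law is at most $\delta_{t_j}$. By (9) and the definition of $s$,

$$\mathbb E\sum_j\delta_{t_j}\le C\big(\Lambda^2/C_0+\Lambda/\sqrt{C_0}\big).$$

Choose $C_0$ so large that, by Lemma 4, each record law is within total variation $\tau=0.001$ of the reference law.

Let $e^\pm$ be the probability that opponent $\pm$ finishes with $|\Sigma|>1$. On this event, $|\bar\mu-\theta|>3\varepsilon$. The interval still lies in $[\theta-3\varepsilon,\theta+3\varepsilon]$ with probability at least $0.98-\tau$. Validity therefore gives

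$$e^\pm\le0.03+\tau.\tag{12}$$

**The contradiction.** Let $U=\pm\Sigma$ while $|\Sigma|\le1$, and let $U=L+3$ afterwards. In a perturbed session, $U$ increases by at least $\varphi(\pm\Delta_j^\pm)$. Indeed, equality holds if $\Sigma$ remains in $[-1,1]$, and otherwise the increase is at least $L+2$.

The conditional expected increase in session $j$ is thus at least $a_j^\pm$ as long as $|\Sigma|\le1$. Hence

$$\mathbb E^\pm\Big[\mathbf 1\{|\Sigma_{\rm final}|\le1\}\sum_ja_j^\pm\Big]\le1+(L+3)e^\pm.$$

Put $A^\pm=\min\{1,\sum_ja_j^\pm/L\}$. This is a function of the record with values in $[0,1]$, and $\mathbb E^\pm A^\pm\le2e^\pm+4/L$. By (11), $A^++A^-\ge r^{-1}\sum_jq_j$. Passing to the reference law and using (10) and (12), we get

$$0.14<\mathbb E[A^++A^-]\le0.12+6\tau+8/L=0.134.$$

This contradiction shows that $\omega\le0.9$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 1

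Fix $m_0\ge200(n+F)$ and put $s=C_0\mathsf s(m_0)$.

**A learner for each prior.** Take any finitely supported prior on $\mathcal Y$. Run the evaluator on $2n$ hands, and let $\theta$ be the midpoint of its interval, or zero if it has none. With probability at least $0.98$, we have $|\mu(P)-\theta|\le\varepsilon$.

Condition on this run and this event. The learner can compute the resulting law of $P$, and Proposition 1 applies to it. After $m_0$ further hands, output $Y_{Q_{m_0}}$. Its posterior expected variance is at most

$$Q_{m_0}\big[(Y_{Q_{m_0}}-\mu(Q_{m_0}))^2\big]=V(Q_{m_0}).$$

By Markov's inequality, the output has variance at most $2s\varepsilon^2$ with overall probability at least $0.98\cdot0.1\cdot0.5>0.04$. Fixing the evaluator's coins gives a deterministic learner with at least this success probability.

**Removing the prior.** We use Fan's minimax theorem [19]: max and inf commute for a function that is affine in each of two convex variables and upper semicontinuous in the first, when the first ranges over a compact set.

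Admissible corrected payoffs form a compact set, and therefore so do deterministic learners. The success probability at a fixed $P$ is upper semicontinuous in the learner. Apply the theorem to probability measures on learners and finitely supported priors. It gives a randomized base learner that succeeds with probability at least $0.04$ for every $P\in\mathcal Y$.

**Amplification.** Among 200 independent runs, one succeeds except with probability less than $0.001$. For a candidate with variance $\sigma^2$, average $(Y(Z)-Y(Z'))^2/2$ over $T=\lceil10^5F\rceil$ fresh pairs. Each term has mean $\sigma^2$ and variance at most $2b^2\sigma^2$.

By Chebyshev's inequality, the error exceeds $(\sigma^2+s\varepsilon^2)/2$ with probability at most $2F^2/(sT)$. All 200 estimates are therefore this accurate except with probability $0.004$. In that case, if some run succeeded, the selected candidate has variance at most $8s\varepsilon^2$.

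The procedure uses at most $C_1m_0$ hands for an absolute constant $C_1$. Take $m_0=\lfloor m/C_1\rfloor$ and note that $\mathsf s(m_0)\le C\mathsf s(m)$. ∎

### C.2 Proof of Theorem 2

Let $R=\min\{n(\ell-1)D,n^3\}^{2/3}$ and $m=\lceil C(n+F+R)\rceil$. In either case of the minimum,

$$n^2\min\{1,(\ell-1)D/m\}^2\le R.$$

With probability at least $0.995$, Theorem 1 therefore supplies a corrected payoff with variance $\sigma^2\le s\varepsilon^2$, where $s=C(n+F+R)\ge F$.

Freeze it and run (2) for $T=\lceil3200s\log200\rceil$ hands with $\lambda=F/(800s)$. Since $\mathbb E(Y_i-\hat Y_{i-1})^2\le2\sigma^2+b^2/i^2$, the sum of these squares has mean at most $4Ts\varepsilon^2$. With probability at least $0.995$, it is at most $800Ts\varepsilon^2$. Using $-\log(1-\lambda)-\lambda\le\lambda^2$, we obtain

$$w_T\le\frac{2b\log200}{\lambda T}+\frac{\lambda}{2b}\cdot800s\varepsilon^2\le\varepsilon.$$

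The total number of hands is $m+T\le C(n+F+R)$. ∎

## Appendix D: Proof of Theorem 3

Replacing $d$ by $\min\{d,n^2/\ell\}$, we may assume $\ell d\le n^2$. Put

$$S=\lceil(n\ell d)^{2/3}\rceil\ge\ell d,\qquad\varepsilon=\frac{480S}{n\ell d}.$$

For $n$ large enough, $\varepsilon\le1/6$. Also $3/\varepsilon\le n$, and $\min\{S,\varepsilon^{-2}\}\ge c(n\ell d)^{2/3}$.

### D.1 The game

Chance draws a situation $i\in[S]$, a sign $\sigma\in\{\pm1\}$, and $d$ challenges $(i_k,y_k)\in[S]\times\mathbb F_2^d$. All are uniform and independent. The opponent sees them and outputs an *opening* $x\in\mathbb F_2^d$ and $d$ answer bits. The payoff is $\sigma(-1)^{\langle e_1,x\rangle}$. Thus $B=K=1$, $D=2d\log2$ and $F=3/\varepsilon\le n$.

The class $\mathcal Y$ has one strategy for each table $(x_1,\dots,x_S)\in(\mathbb F_2^d)^S$. That strategy opens $x_i$ and answers $\langle y_k,x_{i_k}\rangle$. Its value is zero.

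### D.2 The evaluator

A *conflict* consists of an opening $x$ in situation $i$ and an answer to a challenge $(i,y)$ that differs from $\langle y,x\rangle$. Output $[-1,1]$ if some scored session contains a conflict, and $[-\varepsilon,\varepsilon]$ otherwise. Strategies in $\mathcal Y$ never produce conflicts, so only validity needs proof.

Consider one session played with any $P\in\mathcal P$. Let $x_i^+,x_i^-$ be independent draws from its opening laws given $(i,+1)$ and $(i,-1)$. Then

$$\sum_i\mathbb P(x_i^+\ne x_i^-)\ge S|\mu(P)|.$$

Let $\phi(i,y)$ be the smaller of the two probabilities that an opening in situation $i$ has $\langle y,x\rangle=0$ or $\langle y,x\rangle=1$. If two parities differ, one of them disagrees with any given answer. Hence

$$\phi(i,y)\ge\tfrac12\mathbb P\big(\langle y,x_i^+\rangle\ne\langle y,x_i^-\rangle\big),\qquad\text{so}\qquad\sum_i\mathbb E_y\phi(i,y)\ge S|\mu(P)|/4.$$

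The first $\lfloor\ell/2\rfloor$ hands contain $q$ challenges, where $\ell d/3\le q\le S$. Let $\xi_i=\phi(i,y)$ for the first of these challenges that names $i$, and let $\xi_i=0$ if none does. Each $i$ is named with probability at least $q/(2S)$. Thus $\sum_i\mathbb E\xi_i\ge q|\mu(P)|/8$.

Whatever the answers were, each of the remaining $\ell'=\lceil\ell/2\rceil$ hands independently conflicts with them with probability at least $S^{-1}\sum_i\xi_i$.

Bin occupancies are negatively associated, so a product of nonnegative decreasing functions of distinct occupancies has expectation at most the product of the expectations [20]. The first challenge vectors for the different situations can be drawn independently in advance. Since $\ell'\le S$, the probability of no conflict is at most

$$\prod_i\mathbb Ee^{-\ell'\xi_i/S}\le\exp\Big(-\frac{\ell'}{2S}\sum_i\mathbb E\xi_i\Big)\le e^{-\gamma|\mu(P)|},\qquad\gamma=\frac{\ell^2d}{96S}.$$

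Now let $P_1,P_2,\dots$ be the adaptively chosen strategies of the scored sessions. The process

$$\mathbf 1\{\text{no conflict within sessions }1,\dots,j\}\exp\Big(\gamma\sum_{k\le j}|\mu(P_k)|\Big)$$

is a supermartingale. The probability of no conflict together with $|\bar\mu|>\varepsilon$ is therefore at most $e^{-\gamma\varepsilon n/\ell}=e^{-5}<0.01$.

### D.3 The lower bound

Suppose a procedure uses $T\le\min\{S,\varepsilon^{-2}\}/400$ hands, meets the precision requirement on $\mathcal Y$, and has 99% coverage whenever the conditional mean is constant. AV-AIVAT has this coverage by Section 3.3.

Draw the table uniformly. Let $\mathbb W$ be the resulting law of the hands, and let $Q_t$ be the posterior mean. Under $\mathbb W$, the interval excludes $3\varepsilon$ with probability at least $0.98$.

Under the posterior, each $x_i$ is uniform on an affine subspace, so its first bit is either determined or fair. Consequently, $V(Q_t)$ is the fraction of undetermined first bits, and $|M_{Q_t}|\le1$ on the support of $Q_t$.

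A first bit is determined only if $i$ has been opened or $e_1$ lies in the span of its challenge vectors. With $k$ challenge vectors, the latter has probability at most $\min\{1,(2^k-1)2^{-d}\}\le k/d$. The expected determined fraction at time $T$ is therefore at most $2T/S$. By Markov's inequality and monotonicity, the event

$$\mathcal E=\{V(Q_t)\ge1/2\text{ for all }t\le T\}$$

has probability at least $0.99$ under $\mathbb W$.

Define $\mathbb W'$ by drawing hand $t+1$ from

$$\Big(1+\frac{3\varepsilon}{V(Q_t)}M_{Q_t}\Big)Q_t$$

while $V(Q_t)\ge1/2$, and from $Q_t$ afterwards. The tilt is nonnegative because $\varepsilon\le1/6$. By (1), it is a legal strategy of value $3\varepsilon$. Its KL divergence from $Q_t$ is at most $9\varepsilon^2/V(Q_t)\le18\varepsilon^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb W,\mathbb W')\le0.15$.

Finally, consider the opponent who plays these tilts while $V(Q_t)\ge1/2$, and afterwards plays any fixed strategy of value $3\varepsilon$. Its conditional mean is always $3\varepsilon$, and its law agrees with $\mathbb W'$ on $\mathcal E$. The procedure excludes this mean with probability at least $0.98-0.01-0.15$, contradicting coverage. ∎

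## Appendix E: Research Scope

The results count hands and make no claim about computation. The prior-free learner comes from a minimax theorem, and the constants are large. The additive term $F$ belongs to the EB-CS with declared bound $b$, and we do not remove it.

The upper bounds require a single unknown player with perfect recall and a logged view. They do not cover evaluators that choose the deals, or those whose coverage is only asymptotic. The lower bound uses constructed games. We have not determined where poker lies between the bounds, and we report no experiments.
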